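# HOW THE LATENT CORRELATION BETWEEN ORDINAL VECTORS DEPENDS ON THE NUMBER OF FACTORS: A WORST-CASE STAIRCASE LAW

Claude

*Autonomous unpublished manuscript*

The association between two ordinal vectors can be measured by the correlation of the latent factors that generate them. We determine how far this measure can move when the fitted model has fewer factors than the true one, the response functions being unrestricted. Suppose that each vector has $k$ response patterns and that the data come from any number of normal factor pairs with correlation $\rho$. We fit $m$ independent factor pairs whose common law is normal or finitely supported, with maximal correlation $\sigma$. If $\sigma^{j+1}<\rho<\sigma^j$ for an integer $j$, the worst-case Hellinger error of the best fit has exact order $\min\{1,m^{-j/2}\log k\}$. This holds for large $k$ and $(\log k)^{1+\delta}\le m\le k^c$, where $\delta>0$ is arbitrary and $c>0$ is a constant. The rate therefore jumps each time $\sigma$ crosses a root of $\rho$. For vectors of $p$ variables on a fixed scale and a small fixed error, the number of factors needed in the worst case is of order $p^2$ when $\rho<\sigma<\sqrt\rho$, and of order $p$ when $\sqrt\rho<\sigma<1$.

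*Key words and phrases.* Latent variable, measure of association, ordinal data, maximal correlation, noninteractive simulation, hypercontractivity.

## 1. Introduction

Huber, Scaillet and Victoria-Feser (2009) compare a vector $\mathbf X$ of ordinal forecasts with a vector $\mathbf Y$ of market outcomes. They attach a normal factor to each vector and report the correlation of the two factors. Their construction combines the ideas of the polychoric and the canonical correlation. They note that more factors could be used, but that the measure would then be harder to interpret, and they advise checking the fit of the smaller model.

This raises a question about any latent measure of association. If a model with few factors fits the data, how far can its correlation be from that of the mechanism behind the data? We show that a higher correlation can make up for missing factors, and we find the worst-case terms of this exchange. We leave the response functions unrestricted, so that the answer does not depend on a choice of link.

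The answer is a staircase. Let the vectors have $p$ entries on a fixed scale, and let the true factors be normal with correlation $\rho$. Fit about $p^\alpha$ normal factor pairs, $\alpha>1$, to within Hellinger distance $p^{-\beta}$, $\beta>0$. In the worst case, the least correlation that fits converges as $p\to\infty$ to
$$
\rho^{1/j},\qquad j=\lceil 2(1+\beta)/\alpha\rceil ,
$$
provided $2(1+\beta)/\alpha$ is not an integer. This follows from matching bounds on the approximation error, which also hold when the fitted factors are finitely supported.

The closest earlier work comes from information theory, where generating a table from two separately processed latent vectors is called noninteractive simulation. Witsenhausen (1975) showed that many copies of a pair with maximal correlation $\sigma$ can approximate a normal pair with correlation $\rho$ exactly when $\rho\le\sigma$. Computable bounds on the number of copies needed for a table were given by Ghazi, Kamath and Sudan (2016) for binary outcomes, and by De, Mossel and Neeman (2018) in general. For $k\times k$ tables and error $\varepsilon$, Ghazi, Kamath and Raghavendra (2018) obtained a bound exponential in a polynomial of $k$ and $1/\varepsilon$, and Wang (2026) obtained a polynomial bound. Heilman and Tarter (2022) proved that normal pairs beyond the first $k^2$ generate no new tables.

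These dimension bounds compare a latent law with itself, and they are at least exponential in $p$ because $k$ is. Our subject is what happens when the fitted latent law is more strongly correlated than the true one. We find an infinite sequence of thresholds above that of Witsenhausen, and the exact rate between any two consecutive thresholds.

Several ingredients are borrowed. The normalized random projection is due to Ghazi, Kamath and Raghavendra (2018), and tensor products were used to transform correlations by Krivine (1979). Our variance bound is in the spirit of the sampling theorem of Klartag and Regev (2011). Lemma 1 conditions on a common normal component, as do Hadar et al. (2019). Two further steps produce the staircase. One is a correction of the response functions that removes the bias of the projection to any prescribed order while keeping them nonnegative. The other is a lower bound, based on a random spherical code, which shows that high-order interactions of the factors cannot replace low-order ones.

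Section 2 sets out the model, and Section 3 connects it with the classical measures. Section 4 states the results. Their proofs are in the supplementary material that follows it.

## 2. A latent model with unrestricted response functions

Let $\mathbf X$ and $\mathbf Y$ each take $k\ge3$ values, labelled $1,\dots,k$, and put $L=\log k$. For $p$ variables with $q$ categories, $k=q^p$ and $L=p\log q$. We call the joint law of $(\mathbf X,\mathbf Y)$ a table.

Let $\mu$ be the law of a pair $(A,B)$. Its maximal correlation is
$$
\sigma(\mu)=\sup_{\varphi,\psi}\operatorname{corr}\{\varphi(A),\psi(B)\}.
$$
The standard bivariate normal law $N_r$ with correlation $r$ has $\sigma(N_r)=|r|$ [Lancaster (1957)].

Take independent pairs $(A_i,B_i)$, $i\le m$, with law $\mu$, and set $\mathbf F_X=(A_1,\dots,A_m)$ and $\mathbf F_Y=(B_1,\dots,B_m)$. A response function is a family $f=(f_1,\dots,f_k)$ of nonnegative measurable functions with sum one. We write $\mathcal P_m(\mu)$ for the set of tables
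$$
Q(x,y)=E[f_x(\mathbf F_X)\,g_y(\mathbf F_Y)], \tag{1}
$$
where $f$ and $g$ are response functions. The model of Huber, Scaillet and Victoria-Feser (2009) has $m=1$, $\mu$ normal, and response functions that are products of category probabilities from a cumulative logit model. A finitely supported $\mu$ gives latent class models.

The set $\mathcal P_m(N_\sigma)$ covers all jointly normal factor vectors having at most $m$ nonzero canonical correlations, none above $\sigma$. Indeed, affine maps and independent noise can be absorbed into $f$ and $g$. In particular, this set increases with $m$ and with $\sigma\in(0,1)$.

The tables with a normal explanation at correlation $\rho$ form the set
$$
\mathcal G(\rho)=\bigcup_{d\ge1}\mathcal P_d(N_\rho).
$$
We measure fit by the Hellinger distance $H$, where
$$
H^2(P,Q)=\sum_{x,y}\big\{\sqrt{P(x,y)}-\sqrt{Q(x,y)}\big\}^2 .
$$
Telling two given tables apart takes a number of independent observations of order $H^{-2}$. The worst-case error of an $m$-factor fit is
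$$
\Delta_{k,m}(\rho,\mu)=\sup_{P\in\mathcal G(\rho)}\ \inf_{Q\in\mathcal P_m(\mu)}H(P,Q).
$$
The association of $P$, measured with $m$ normal factors and tolerance $\varepsilon$, is
$$
\rho_{m,\varepsilon}(P)=\inf\{\sigma\in(0,1):H(P,Q)\le\varepsilon\text{ for some }Q\in\mathcal P_m(N_\sigma)\},
$$
with $\inf\emptyset=1$.

## 3. Links with classical measures of association

The two remarks below follow from known results and are not used later.

Suppose that $P$ is obtained by thresholding an $N_r$ pair, with $0<r<1$ and neither variable constant. Then $\rho_{m,0}(P)$ equals the polychoric correlation $r$ [Olsson (1979)] for every $m$. To see this, collapse $P$ to a $2\times2$ table. By Borell (1985), the lower left cell of a table in $\mathcal G(\sigma)$ is at most the $N_\sigma$ quadrant probability with the same margins. That probability is strictly increasing in $\sigma$, which forces $\sigma\ge r$.

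If $(\mathbf X,\mathbf Y)$ is itself normal, the least latent correlation over all numbers of factors is the first canonical correlation. The canonical variates attain it. No smaller value is possible, because separate processing of two vectors cannot raise their maximal correlation [Witsenhausen (1975)].

## 4. Approximation rates and asymptotic properties

Throughout, $0<\rho<1$ and $\sigma=\sigma(\mu)\in(0,1)$. The positive constants $c,C,k_0$ may depend on $\rho$, $\mu$ and the fixed exponents of each statement, but never on $k$ or $m$.

**Proposition 1 (Upper bound).** *Let $\mu$ be arbitrary, let $j,\nu\ge1$ be integers, and suppose that $\rho<\sigma^j$. For $1\le m\le k$,*
$$
\Delta_{k,m}(\rho,\mu)\le C\{Lm^{-j/2}+(L/m)^\nu\}.
$$

**Proposition 2 (Lower bound).** *Let $\mu$ be normal or finitely supported, let $j\ge0$ be an integer, and suppose that $\sigma^{j+1}<\rho$. For $k\ge k_0$ and $1\le m\le k^c$,*
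$$
\Delta_{k,m}(\rho,\mu)\ge c\min\{1,Lm^{-j/2}\}.
$$

**Proposition 3 (Too few factors).** *Let $\mu$ be normal or finitely supported. For $k\ge k_0$ and $m\le cL$, we have $\Delta_{k,m}(\rho,\mu)\ge1/4$.*

If $m\ge L^{1+\delta}$, then $L/m\le m^{-\delta/(1+\delta)}$. For large $\nu$, the first term in Proposition 1 then dominates the second. Since also $H\le\sqrt2$, we obtain the main result.

**Theorem 1 (Staircase law).** *Let $\mu$ be normal or finitely supported, let $\sigma^{j+1}<\rho<\sigma^j$ for an integer $j\ge0$, and let $\delta>0$. For $k\ge k_0$ and $(\log k)^{1+\delta}\le m\le k^c$,*
$$
c\min\Big\{1,\frac{\log k}{m^{j/2}}\Big\}\ \le\ \Delta_{k,m}(\rho,\mu)\ \le\ C\min\Big\{1,\frac{\log k}{m^{j/2}}\Big\}.
$$

The exponent has a simple interpretation. From $m$ factors one can form on the order of $m^j$ uncorrelated products of $j$ scores, each having correlation $\sigma^j$ with its partner. These products can stand in for normal factors with correlation $\rho$ if $\sigma^j>\rho$. Proposition 2 says that products of higher order, although more numerous, cannot improve the rate.

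Taking $j=1$ and $j=2$ in Proposition 1, and $j=1$ in Proposition 2, together with Proposition 3, gives the following.

**Corollary 1 (Number of factors).** *Let $\mu$ be normal or finitely supported, let $k=q^p$ with $q\ge2$ fixed, and fix a sufficiently small $\varepsilon>0$. As $p\to\infty$, the least $m$ with $\Delta_{k,m}(\rho,\mu)\le\varepsilon$ is of exact order $p^2$ if $\rho<\sigma<\sqrt\rho$, and of exact order $p$ if $\sqrt\rho<\sigma<1$.*

We can also fix the number of factors and solve for the correlation.

**Corollary 2 (Inflation of the association).** *Let $k=q^p$ with $q\ge2$ fixed. Let $p\to\infty$ and $\varepsilon\to0$, with*
$$
\frac{\log m}{\log p}\to\alpha<\infty,\qquad \frac{\log(1/\varepsilon)}{\log p}\to\beta<\infty .
$$
*If $\alpha<1$, then $\sup_{P\in\mathcal G(\rho)}\rho_{m,\varepsilon}(P)\to1$. If $\alpha>1$ and $j-1<2(1+\beta)/\alpha<j$ for an integer $j$, then*
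$$
\sup_{P\in\mathcal G(\rho)}\rho_{m,\varepsilon}(P)\longrightarrow\rho^{1/j}.
$$

*Proof.* The first claim follows from Proposition 3, applied to $N_\sigma$ for each $\sigma<1$. For the second, let $\sigma>\rho^{1/j}$. Proposition 1 with large $\nu$ gives $\Delta_{k,m}(\rho,N_\sigma)\le p^{1-\alpha j/2+o(1)}=o(\varepsilon)$. If instead $\sigma<\rho^{1/j}$, Proposition 2 with $j-1$ in place of $j$ gives $\Delta_{k,m}(\rho,N_\sigma)/\varepsilon\to\infty$. The sets $\mathcal P_m(N_\sigma)$ are nested in $\sigma$, so the limit follows. ∎

For example, take $\rho=0.1$ and $\varepsilon=p^{-1/2}$. With about $p^4$, $p^2$ and $p^{1.2}$ factors, the worst-case measured association tends to $0.1$, $0.1^{1/2}\approx0.32$ and $0.1^{1/3}\approx0.46$, respectively.

These are worst-case statements about populations with large $p$, and they make no use of the ordering of the categories. The lower bounds apply to any restricted family of fitted models, logit and probit included. The tables used for Proposition 2 have nonlinear response functions, and so do the fitted models of Proposition 1. We do not determine the exact rate at the thresholds $\rho=\sigma^j$, nor throughout the window $cL\le m\le L^{1+o(1)}$.

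## SUPPLEMENTARY MATERIAL

### Supplement A: Standard tools

For a square-integrable function $h$ of a standard normal vector, let $h^{(t)}$ be its Hermite component of degree $t$. For $|r|\le1$, let
$$
T_rh(u)=Eh\big(ru+\sqrt{1-r^2}\,Z\big)=\sum_t r^th^{(t)}(u),
$$
where $Z$ is standard normal. If $(U,V)$ consists of independent $N_r$ pairs, then $Eh(U)h'(V)=\langle h,T_rh'\rangle$. An unmarked norm $\|\cdot\|$ of a function is its $L^2$ norm, and $|\cdot|$ is the Euclidean or Frobenius norm.

The inequality of Nelson (1973) states that $\|T_rh\|_b\le\|h\|_a$ whenever $1<a\le b$ and $r^2\le(a-1)/(b-1)$. It gives
$$
\|T_rh\|\le(Eh)^{1/(1+r^2)}\ \text{ if }0\le h\le1,\qquad
\|h^{(t)}\|_n\le(n-1)^{t/2}\|h^{(t)}\|\ \text{ if }n\ge2. \tag{2}
$$
Suppose that $h$ and $h'$ depend on the normal vector only through orthogonal projections $\Pi$ and $\Pi'$. Then
$$
|\langle h^{(t)},h'^{(t)}\rangle|\le\|\Pi\Pi'\|_{\rm op}^t\,\|h^{(t)}\|\,\|h'^{(t)}\|, \tag{3}
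$$
because $h^{(t)}$ corresponds isometrically to a symmetric tensor fixed by $\Pi^{\otimes t}$ [Janson (1997), Chapter 4].

For finitely supported $\mu$ and a function $h$ of $\mathbf F_X$ or $\mathbf F_Y$, we let $h^{(t)}$ be the sum of the Hoeffding components involving exactly $t$ factors, and we set $T_sh=\sum_ts^th^{(t)}$. The following facts hold for both normal and finitely supported $\mu$.

- **(F1)** The components of order at most $j$ span a space of dimension at most $Km^j$, where $K=K(\mu,j)$.
- **(F2)** $E[h^{(t)}(\mathbf F_X)h'^{(t')}(\mathbf F_Y)]$ vanishes for $t\ne t'$. For $t=t'$ its absolute value is at most $\sigma^t\|h^{(t)}\|\|h'^{(t)}\|$.
- **(F3)** For $0<s<1$, $T_s$ is a Markov operator, and $\|T_sh\|\le\|h\|_\gamma$ for some $\gamma\in(1,2)$ that does not depend on $m$.

Fact (F1) is a count. In the finite case, see Mossel (2010, Section 2) for (F2). There $T_s$ resamples each factor independently with probability $1-s$, and (F3) follows from the positivity and tensorization of logarithmic Sobolev constants [Diaconis and Saloff-Coste (1996)].

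We also apply $H$ to nonnegative arrays of any total mass. It remains a metric, and $H^2(P,Q)\le\|P-Q\|_1$.

### Supplement B: Proof of Proposition 1

We first show that each derivative in the correlation costs only a factor $\sqrt L$, whatever the latent dimension.

**Lemma 1.** *Let $f$ be a response function on $\mathbb R^d$, with components that vanish almost everywhere omitted. For $0<r<1$ and integers $t,n\ge1$,*
$$
\sum_xE\big[\,|\partial_r^tT_rf_x|^n\,(T_rf_x)^{1-n}\big]\le C_{t,n}\Big(\frac{\sqrt L}{1-r}\Big)^{tn},
$$
*where $C_{t,n}$ depends only on $t$ and $n$.*

*Proof.* Since $\sum_xET_rf_x=1$, the case $n=1$ follows from $n=2$ by the Cauchy–Schwarz inequality. So let $n\ge2$. Take independent standard normal vectors $W,Z$, and put
$$
V=\sqrt r\,W+\sqrt{1-r}\,Z,\qquad f_{x,w}(u)=f_x(\sqrt r\,w+\sqrt{1-r}\,u),\qquad \pi_x(w)=Ef_{x,w}(Z).
$$
For $|z|<1$,
$$
T_{r+(1-r)z}f_x(V)=E[T_zf_{x,W}(Z)\mid V].
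$$
Indeed, both sides equal $E[f_x(\sqrt r\,W+\sqrt{1-r}\,Z')\mid V]$, where $(Z,Z')$ consists of independent $N_z$ pairs and is independent of $W$. Both sides are power series in $z$ with values in $L^2$. Comparing coefficients gives
$$
T_rf_x(V)=E[\pi_x(W)\mid V],\qquad
\partial_r^tT_rf_x(V)=\frac{t!}{(1-r)^t}E[f_{x,W}^{(t)}(Z)\mid V].
$$
The function $(y,z)\mapsto|y|^nz^{1-n}$ is convex for $z>0$. By Jensen's inequality, it suffices to prove that for every $w$,
$$
\sum_x\pi_x(w)^{1-n}\|f_{x,w}^{(t)}\|_n^n\le C_{t,n}L^{tn/2}. \tag{4}
$$

We use the usual level-$t$ argument [O'Donnell (2014), Chapter 9]. Write $\pi_x=\pi_x(w)$ and $\ell_x=1+\log(1/\pi_x)$. By (2),
$$
\|f_{x,w}^{(t)}\|_n\le\{(n-1)\ell_x\}^{t/2}\,\|T_{1/\sqrt{\ell_x}}f_{x,w}\|\le e\,\pi_x\{(n-1)\ell_x\}^{t/2}.
$$
It remains to bound $\sum_x\pi_x\ell_x^{tn/2}$. The terms with $\pi_x\ge k^{-2}$ contribute at most $(1+2L)^{tn/2}$. Every other term is at most $C\sqrt{\pi_x}\le C/k$. As $L\ge1$, this proves (4). ∎

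Now fix $P\in\mathcal G(\rho)$, say $P(x,y)=\langle f_x,T_\rho g_y\rangle$ with response functions on $\mathbb R^d$. No constant below depends on $d$, $f$ or $g$. Since $H\le\sqrt2$, we may assume that $m\ge C_0L$, and that $m\ge C_0L^2$ if $j=1$, for a large constant $C_0$.

*Step 1: Products of scores.* Bounded functions are dense in $L^2$. Hence there are bounded standardized scores $\varphi(A),\psi(B)$ with correlation $\sigma_0\in(\rho^{1/j},\sigma]$. From two factor pairs $(A,B)$ and $(A',B')$, form the pair
$$
\big(\varphi(A)-\varphi(A'),\ \psi(B)-\psi(B')\big)/\sqrt2 .
$$
It is bounded and standardized, with correlation $\sigma_0$. Its law is invariant under a joint change of sign.

Let $D=\lfloor m/(2j)\rfloor$. Arrange $jD$ independent pairs of this kind into vectors $a_i,b_i\in\mathbb R^D$, $i\le j$, and call the whole array $\omega$. Put $\hat a_i=a_i/|a_i|$ and $\hat b_i=b_i/|b_i|$, using a fixed unit vector when the denominator is zero. Define
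$$
\mathbf a=\hat a_1\otimes\dots\otimes\hat a_j,\qquad
\mathbf b=\hat b_1\otimes\dots\otimes\hat b_j,\qquad
\kappa=\langle\mathbf a,\mathbf b\rangle=\prod_i\langle\hat a_i,\hat b_i\rangle .
$$
The unit vector $\mathbf a$ depends only on $\mathbf F_X$, and $\mathbf b$ only on $\mathbf F_Y$.

Let $G$ be the event that all the averages $|a_i|^2/D$, $|b_i|^2/D$ and $\langle a_i,b_i\rangle/D$ are within a small constant of their means. We choose that constant so that, on $G$,
$$
|a_i|^2,|b_i|^2\ge D/2,\qquad 0<\langle\hat a_i,\hat b_i\rangle\le\frac{1+\sigma_0}2,\qquad |\log(\kappa/\sigma_0^j)|\le\tfrac12\log(1/\rho).
$$
Set $\zeta=\log(\kappa/\sigma_0^j)$ on $G$ and $\zeta=0$ elsewhere. On $G$, $\zeta$ is a Lipschitz function of the averages that vanishes at their means. Hoeffding's inequality gives
$$
\Pr(G^c)\le Ce^{-cm},\qquad E|\zeta|^t\le C_tm^{-t/2}. \tag{5}
$$

*Step 2: Removing the effect of the fluctuations of $\kappa$.* We construct a response function $\tilde f$ such that the array
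$$
\bar P(x,y)=E[1_G\langle\tilde f_x,T_\kappa g_y\rangle]
$$
satisfies
$$
H(\bar P,P)\le C(L/m)^\nu. \tag{6}
$$

Let $n=4\nu$ and $s=\rho/\sigma_0^j<1$. Define numbers $c_t$ by the power series identity $\sum_tc_tz^t=1/Ee^{z\zeta}$. Then $c_0=1$, and (5) gives $|c_t|\le C_tm^{-t/2}$ by induction on $t$. Put
$$
f^\circ_x=\sum_{t<n}c_t\,\partial_z^tT_{se^z}f_x\big|_{z=0},\qquad
P_z(x,y)=\langle T_{\rho e^z}f_x,g_y\rangle .
$$
On $G$ we have $s\kappa=\rho e^\zeta$, and therefore
$$
\langle f_x^\circ,T_\kappa g_y\rangle=\sum_{t<n}c_t\,\partial_z^tP_z(x,y)\big|_{z=\zeta}.
$$
Lemma 1, the chain rule and $\sum_yg_y=1$ show that $\|\partial_z^tP_z\|_1\le CL^{t/2}$ for $t\le n$ and $|z|\le\frac12\log(1/\rho)$. Expand the $t$th derivative about zero, with a remainder of order $n-t$. In the $\ell^1$ norm,
$$
\sum_{t<n}c_t\,E\big[\partial_z^tP_z|_{z=\zeta}\big]
=\sum_{t+i<n}c_t\frac{E\zeta^i}{i!}\,\partial_z^{t+i}P_z\big|_{z=0}+O\{(L/m)^{n/2}\}.
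$$
By the definition of the $c_t$, the sum on the right is $P_0=P$. The event $G^c$ contributes $O(e^{-cm})$ to the left side. Hence the array $E[1_G\langle f^\circ_x,T_\kappa g_y\rangle]$ is within $C(L/m)^{n/2}$ of $P$ in $\ell^1$.

The functions $f_x^\circ$ sum to one, but they may be negative. Write $f_x^\circ=(1+R_x)T_sf_x$. Lemma 1 and Minkowski's inequality give
$$
\sum_xE[|R_x|^nT_sf_x]\le C(L/m)^{n/2}.
$$
The negative part of $1+R_x$ is at most $|R_x|^n$, so $\sum_xE(f_x^\circ)_-\le C(L/m)^{n/2}$. Now set
$$
\tilde f_x=\frac{(f_x^\circ)_+}{\sum_{x'}(f_{x'}^\circ)_+}.
$$
Then $\sum_x|\tilde f_x-f_x^\circ|=2\sum_x(f_x^\circ)_-$. It follows that $\|\bar P-P\|_1\le C(L/m)^{n/2}$, which proves (6).

*Step 3: Fixing a random projection.* Let $M$ be a $d\times D^j$ matrix of independent standard normal entries, independent of $\omega$. For each value of $M$, the table
$$
Q_M(x,y)=E_\omega[\tilde f_x(M\mathbf a)\,g_y(M\mathbf b)]
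$$
belongs to $\mathcal P_m(\mu)$. Let $Q_M^G$ be the same array with $1_G$ inside the expectation, so that $H^2(Q_M,Q_M^G)\le\Pr(G^c)$. Given $\omega$, the vectors $M\mathbf a$ and $M\mathbf b$ form independent $N_\kappa$ pairs. Thus $E_MQ_M^G=\bar P$.

Fix a cell $(x,y)$. Put $h_\omega(M)=\tilde f_x(M\mathbf a)g_y(M\mathbf b)\in[0,1]$ and $\pi_\omega=E_Mh_\omega$. Taking Hermite components in $M$, and an independent copy $\omega'$ with its event $G'$, we have
$$
\operatorname{Var}Q_M^G(x,y)=E\Big[1_G1_{G'}\sum_{t\ge1}\langle h_\omega^{(t)},h_{\omega'}^{(t)}\rangle\Big]. \tag{7}
$$
Multiply the $jD$ coordinate pairs of $\omega'$ by independent uniform signs. This preserves the law of $\omega'$, the event $G'$ and, on $G'$, the value of $\pi_{\omega'}$. We average over the signs first, with everything else fixed in $G\cap G'$. Reversing all signs in the first block replaces $h_{\omega'}(M)$ by $h_{\omega'}(-M)$. Hence the term $t=1$ averages to zero.

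Let $r_i$ be the operator norm of the product of the orthogonal projections onto the planes $\operatorname{span}(\hat a_i,\hat b_i)$ and $\operatorname{span}(\hat a_i',\hat b_i')$. The Gram matrices of these two bases have eigenvalues bounded away from zero. So $r_i$ is at most a constant times the largest absolute value of the four cross inner products. Each of these is a randomly signed sum of $D$ terms of size at most $C/D$. The $r_i$ are therefore independent variables in $[0,1]$ with
$$
\Pr(r_i>u)\le Ce^{-cDu^2}. \tag{8}
$$
The function $h_\omega$ depends only on the restriction of $M$ to the tensor product of its $j$ planes. Consequently (3) applies with $\|\Pi\Pi'\|_{\rm op}=r$, where $r=\prod_ir_i$.

Put $\Lambda=(j+2)L$ and $v=\max(r,1/\Lambda)\le1$. By (3), the Cauchy–Schwarz inequality and (2),
$$
\begin{aligned}
\sum_{t\ge2}|\langle h_\omega^{(t)},h_{\omega'}^{(t)}\rangle|
&\le(r/v)^2\,\|T_{\sqrt v}h_\omega\|\,\|T_{\sqrt v}h_{\omega'}\|
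\le(r/v)^2(\pi_\omega\pi_{\omega'})^{1/(1+v)}\\
&\le e^2\Lambda^2r^2e^{2\Lambda r}\,(\pi_\omega+e^{-\Lambda})(\pi_{\omega'}+e^{-\Lambda}).
\end{aligned}
$$
The last line uses $\pi^{1/(1+v)}\le e^{\Lambda v}\max(\pi,e^{-\Lambda})$ for $\pi\in[0,1]$.

By (8), $Er^4\le CD^{-2j}$. Also $Ee^{4\Lambda r}\le C$. For $j=1$ this follows from $m\ge C_0L^2$. For $j\ge2$ it follows from $r\le(r_1^2+r_2^2)/2$ and $m\ge C_0L$. Hence $E[r^2e^{2\Lambda r}]\le Cm^{-j}$, and (7) yields
$$
\operatorname{Var}Q_M^G(x,y)\le CL^2m^{-j}\{\bar P(x,y)+e^{-\Lambda}\}^2 .
$$

On cells with $\bar P\ge e^{-\Lambda}$, bound $(\sqrt{Q_M^G}-\sqrt{\bar P})^2$ by $(Q_M^G-\bar P)^2/\bar P$. On the other cells, bound it by $Q_M^G+\bar P$. Since $m\le k$,
$$
E_MH^2(Q_M^G,\bar P)\le CL^2m^{-j}+2k^2e^{-\Lambda}\le CL^2m^{-j}.
$$
Some fixed $M$ satisfies this bound. The triangle inequality, with (5) and (6), completes the proof. ∎

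### Supplement C: Proof of Proposition 2

The response patterns will index points on a sphere. We need every well-spread average of these points to be short.

**Lemma 2.** *Fix $0<\eta\le1/10$. For $k\ge k_0(\eta)$ and $d\ge L^2$, there are $u_1,\dots,u_{k-1}\in\mathbb R^d$ of norm $\sqrt d$ with the following properties.*

(i) *For all weights $w_x\ge0$ with $\sum_xw_x\le1$,*
$$
\Big|\sum_xw_xu_x\Big|\le\sqrt{2L}+1+d^3|w|,\qquad
\Big|\sum_xw_xu_xu_x^\top\Big|\le7\sqrt d+d^3|w| .
$$

(ii) *With $\theta=(1-3\eta)\sqrt{2L}$ and $U$ standard normal in $\mathbb R^d$,*
$$
\Pr\Big(\max_x\langle u_x,U\rangle\ge\theta\sqrt d\Big)\ge1-\eta .
$$

*Proof.* Draw the points independently, each distributed as $u=\sqrt d\,Z/|Z|$ with $Z$ standard normal. We show that both properties hold with probability tending to one as $k\to\infty$, uniformly in $d\ge L^2$.

For a unit vector $v$, the even moments of the symmetric variable $\langle v,u\rangle$ are at most those of $\langle v,Z\rangle$. This is because $|Z|$ is independent of $u$ and $E|Z|^{2i}\ge d^i$. Chernoff's bound then gives $\Pr(\langle v,u\rangle>\sqrt{2L})\le1/k$.

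For a symmetric matrix $v$ with $|v|=1$ and eigenvalues $\lambda_i$, we have $\langle v,uu^\top-I\rangle=E[Z^\top vZ-\operatorname{tr}v\mid u]$. By Jensen's inequality,
$$
E\exp\{\langle v,uu^\top-I\rangle/4\}\le\prod_ie^{-\lambda_i/4}(1-\lambda_i/2)^{-1/2}\le e^{1/8}.
$$
Hence $\Pr(\langle v,uu^\top-I\rangle>4L+1)\le1/k$.

Let $(\Psi(u),\tau)$ stand for either $(u,\sqrt{2L})$ or $(uu^\top-I,4L+1)$. In both cases $|\Psi|\le d$, and $\Psi$ takes values in a space of dimension at most $d^2$. The unit sphere of that space has a $1/d$-net with at most $(3d)^{d^2}$ points. For a given net point $v$, the probability that $\langle v,\Psi(u_x)\rangle>\tau$ for $d^3$ or more indices is at most $1/(d^3)!$.

By a union bound, with probability tending to one, every unit $v$ has fewer than $d^3$ indices with $\langle v,\Psi(u_x)\rangle>\tau+1$. On this event, the Cauchy–Schwarz inequality gives
$$
\sum_xw_x\langle v,\Psi(u_x)\rangle\le\tau+1+d\cdot d^{3/2}|w| .
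$$
Property (i) follows, since $|I|=\sqrt d$ and $4L+2\le6\sqrt d$.

For (ii), fix $U$ with $|U|\ge(1-\eta)\sqrt d$. By rotation invariance, the probability that $\langle u,U\rangle\ge\theta\sqrt d$ is at least
$$
\Pr\Big(Z_1\ge\frac{1+\eta}{1-\eta}\,\theta\Big)-\Pr\big(|Z|>(1+\eta)\sqrt d\big)
\ge\Pr\big(Z_1\ge(1-\eta)\sqrt{2L}\big)-e^{-\eta^2L^2/2}.
$$
This exceeds $k^{\eta-1}$ for large $k$. So the probability that all $k-1$ points fail tends to zero. Also $\Pr(|U|<(1-\eta)\sqrt d)\to0$. Fubini's theorem and Markov's inequality give (ii). ∎

*Step 1: The table.* Since $\sigma^{j+1}<\rho$, we can fix $s<1$ with $s^2>\max(\rho,\sigma,1/2)$, and $\eta\in(0,1/10]$, such that
$$
c_1=\rho(1-7\eta)^2-(\sigma/s^2)^{j+1}(1+\eta)^2>0 .
$$
With $K$ from (F1), let $d=\lceil\max(L^2,Km^j/\eta^2)\rceil$, and take the points of Lemma 2.

Let $(U,V)$ consist of $d$ independent $N_\rho$ pairs. Define $\mathbf X$ as the first index maximizing $\langle u_x,U\rangle$ if the maximum is at least $\theta\sqrt d$, and put $\mathbf X=k$ otherwise. Define $\mathbf Y$ from $V$ by the same rule. Let $f^*$ be the response function of this rule and $P\in\mathcal G(\rho)$ the resulting table. The two margins of $P$ are equal. They give each $x<k$ a mass of at most $e^{-\theta^2/2}\le k^{-1/3}$.

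*Step 2: Bounds valid for any close fit.* Let $Q\in\mathcal P_m(\mu)$ have response functions $f,g$, and write $H=H(P,Q)$. We may assume that $H^2\le\eta/2$. Let $\mathcal S$ be the set of $x<k$ at which both margins of $Q$ are at most $4k^{-1/3}$.

If a margin of $Q$ exceeds $4k^{-1/3}$ at $x<k$, then $x$ contributes at least $P(\mathbf X=x)$ to the squared Hellinger distance between the corresponding margins. That squared distance is at most $H^2$. Therefore
$$
P(\mathbf X\in\mathcal S)\ge1-\eta-2H^2\ge1-2\eta. \tag{9}
$$

For $h\in\{f^*,f,g\}$, define the vector-valued and matrix-valued functions
$$
\Phi_h=\sum_{x\in\mathcal S}u_xh_x,\qquad \Xi_h=\sum_{x\in\mathcal S}u_xu_x^\top h_x .
$$
By (F3), the weights $w_x=T_sh_x$, $x\in\mathcal S$, are nonnegative with sum at most one. Choose $\gamma<2$ that works in (F3) for all three latent vectors. Then
$$
E|w|^2\le\sum_{x\in\mathcal S}(Eh_x)^{2/\gamma}\le(4k^{-1/3})^{2/\gamma-1}.
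$$
If $m\le k^c$ with $c$ small, and $k$ is large, the right side is at most $d^{-6}$. Apply Lemma 2(i) pointwise and take $L^2$ norms. For large $k$, this gives
$$
\|T_s\Phi_h\|\le(1+\eta)\sqrt{2L},\qquad\|T_s\Xi_h\|\le8\sqrt d. \tag{10}
$$

*Step 3: A separating statistic.* By (F1), the components of $\Phi_f$ of order at most $j$ take their values in a subspace of $\mathbb R^d$ of dimension at most $Km^j\le\eta^2d$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of that subspace, and set
$$
S(x,y)=\langle\Pi u_x,u_y\rangle\ \text{ for }x,y\in\mathcal S,\qquad S(x,y)=0\ \text{ otherwise}.
$$
The function $\Pi\Phi_f$ has no component of order at most $j$. By (F2), the Cauchy–Schwarz inequality and (10),
$$
E_QS\le\sum_{t>j}\sigma^t\|\Phi_f^{(t)}\|\|\Phi_g^{(t)}\|
\le(\sigma/s^2)^{j+1}(1+\eta)^2\,2L. \tag{11}
$$

Under $P$, both vectors use the same rule, so every order contributes a nonnegative amount. With $\Gamma=E[\Phi_{f^*}(U)U^\top]$,
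$$
E_PS=\sum_t\rho^t\|\Pi\Phi_{f^*}^{(t)}\|^2\ge\rho\,|\Pi\Gamma|^2\ge\rho\,(\operatorname{tr}\Pi\Gamma)^2/d .
$$
The definition of $\mathbf X$ and (9) give
$$
\operatorname{tr}\Gamma\ge(1-2\eta)\theta\sqrt d\ge(1-5\eta)\sqrt{2Ld}.
$$
By (10), $|\Gamma|=\|\Phi_{f^*}^{(1)}\|\le s^{-1}(1+\eta)\sqrt{2L}\le2\sqrt{2L}$. Since $|I-\Pi|\le\eta\sqrt d$, we have $|\operatorname{tr}\{(I-\Pi)\Gamma\}|\le2\eta\sqrt{2Ld}$. Therefore
$$
E_PS\ge\rho(1-7\eta)^2\,2L. \tag{12}
$$

Finally, $S(x,y)^2=\langle\Pi u_xu_x^\top\Pi,\,u_yu_y^\top\rangle$ on $\mathcal S\times\mathcal S$. By (F2), (10) and $\sigma\le s^2$,
$$
E_QS^2\le\sum_t\sigma^t\|\Xi_f^{(t)}\|\|\Xi_g^{(t)}\|\le64d .
$$
In the same way, $E_PS^2\le64d$. Combining these bounds with (11) and (12), we obtain
$$
2c_1L\le E_PS-E_QS=\sum_{x,y}S\,(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)\le16\sqrt d\,H .
$$
Thus $H\ge c_1L/(8\sqrt d)\ge c\min\{1,Lm^{-j/2}\}$. The table $P$ does not depend on $Q$, so the proposition follows. ∎

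### Supplement D: Proof of Proposition 3

Let $n=\lfloor\log_2k\rfloor$, and let $P$ be the law of the two sign vectors of $n$ independent $N_\rho$ pairs. Each pair of signs agrees with probability $\frac12+2\delta$, where $\delta=(\arcsin\rho)/(2\pi)$. Let $\mathcal E$ be the set of pairs of sign vectors with at least $n(\frac12+\delta)$ agreements. By Hoeffding's inequality, $P(\mathcal E)\to1$, while $\mathcal E$ has at most $4^ne^{-2\delta^2n}$ cells.

Suppose that $Q\in\mathcal P_m(\mu)$ has $H(P,Q)\le1/4$. Form $\mathcal E'$ by deleting from $\mathcal E$ the rows and columns whose $Q$-margin exceeds $4\cdot2^{-n}$. As in (9), this removes $P$-mass at most $2H^2\le1/8$. The total variation distance is at most $H$, so $Q(\mathcal E')\ge1/2$ for large $k$.

The product of the margins of $Q$ gives $\mathcal E'$ a mass of at most $16e^{-2\delta^2n}$. Writing $I$ for mutual information, the data processing inequality yields
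$$
\delta^2n-\log8\le I_Q(\mathbf X;\mathbf Y)\le I(\mathbf F_X;\mathbf F_Y)=m\,I(A;B).
$$
Here $I(A;B)$ is finite, because $\mu$ is finitely supported or is normal with $\sigma<1$. For large $k$ this forces $m>cL$ with a constant $c>0$. ∎
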